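\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\calD}{\mathcal D}
\newcommand{\calG}{\mathcal G}
\newcommand{\calR}{\mathcal R}
\newcommand{\calP}{\mathcal P}
\newcommand{\calH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cc}{\mathrm c}
\newcommand{\pr}{\mathsf P}
\DeclareMathOperator{\dist}{dist}

\title{Inverse Problems Over Probability Measure Space\\ When the Range Is a Null Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\calG$ be a forward map with range $\calR$, and let $\rho_y$ be a data distribution. Li, Oprea, Wang and Yang showed that fitting $\calG_\#\rho_x$ to $\rho_y$ in a $\phi$-divergence returns the conditional distribution of $\rho_y$ on $\calR$, while a Wasserstein distance returns the marginal, that is, the nearest-point projection of $\rho_y$. The first result needs $\rho_y(\calR)>0$, which fails for data with a density when there are fewer parameters than observations. We remove this restriction for the Gaussian-smoothed divergence used in computations, in the limit of vanishing bandwidth. Let $\calG$ be any Lipschitz map from a compact subset of $\R^m$ to $\R^n$, $m<n$, whose range has positive $m$-dimensional measure. For the KL, $\chi^2$, Hellinger, Jensen--Shannon and total variation divergences, among many others, the reconstructions converge to the data density times Hausdorff measure on $\calR$, normalized. This is not true for every $\phi$. If $-t\phi'(t)\sim\log^\gamma(1/t)$ at zero and $\gamma$ exceeds an explicit threshold, the limit is the projection of the data weighted by $\dist(\cdot,\calR)^{2\gamma}$. The threshold is sharp when the growth exponent of $\phi$ at infinity is at most one. Thus the conditional and the marginal belong to one continuous family of $\phi$-divergence reconstructions.
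\end{abstract}

\section{Introduction}
In a stochastic inverse problem the unknown is a probability distribution. Let $\Theta\subset\R^m$ be compact, and let $\calG:\Theta\to\R^n$ be continuous with range $\calR=\calG(\Theta)$. From data $\rho_y\in\calP(\R^n)$, one looks for $\rho_x\in\calP(\Theta)$ whose pushforward is close to $\rho_y$. If the data have mass outside $\calR$, no exact fit exists, and one solves
\begin{equation}\label{eq:original}
\min_{\rho_x\in\calP(\Theta)}\calD(\calG_\#\rho_x,\rho_y).
\end{equation}
Write $d(y)=\dist(y,\calR)$, and let $\pr(y)$ be a nearest point of $\calR$. Li, Oprea, Wang and Yang \cite[Section 2]{LOWY} found two kinds of solutions:
\begin{itemize}
\item Conditional: if $\calD$ is a $\phi$-divergence, $\calD_\phi(P\|Q)=\int\phi(\mathrm dP/\mathrm dQ)\rd Q$, then $\rho_y(\,\cdot\cap\calR)/\rho_y(\calR)$ is an optimal pushforward.
\item Marginal: if $\calD$ is a Wasserstein distance, then $\pr_\#\rho_y$ is an optimal pushforward.
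\end{itemize}

The first statement has content only if $\rho_y(\calR)>0$. If $m<n$ and $\calG$ is Lipschitz, the range is Lebesgue null, so data with a density give it no mass. The conditional is then undefined. Moreover every $\calG_\#\rho_x$ is singular to $\rho_y$, and all candidates have the same $\phi$-divergence.

In computations both measures are smoothed before they are compared, as in \cite[Section 5.2]{LOWY}. With $K_\eps(y)=(2\pi\eps^2)^{-n/2}e^{-|y|^2/2\eps^2}$, the problem becomes
\begin{equation}\label{eq:smooth}
\rho_x^\eps\in\operatorname*{arg\,min}_{\rho_x\in\calP(\Theta)}
\calD_\phi\big(K_\eps*\calG_\#\rho_x\,\big\|\,K_\eps*\rho_y\big),
\qquad \mu_\eps:=\calG_\#\rho_x^\eps .
\end{equation}
This problem does distinguish between candidates when $\rho_y(\calR)=0$. We determine the weak limit of $\mu_\eps$ as $\eps\to0$.

\underline{When the data charge the range,} and $\phi$ is strictly convex with $t\phi'(t)\to0$ as $t\downarrow0$, the limit is the conditional of \cite{LOWY}. So \eqref{eq:smooth} is a consistent extension of \eqref{eq:original}. The conclusion can fail if $t\phi'(t)$ stays away from zero.

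\underline{When the range is a null set} of codimension $k=n-m$ and the data have a density $p$, the answer depends on two exponents of $\phi$. Roughly, $t^2\phi''(t)\approx t^\alpha$ at infinity and $-t\phi'(t)\approx\log^\gamma(1/t)$ at zero. Our main result, Theorem~\ref{thm:main}, says:
\begin{itemize}
\item[--] For $\gamma$ below a threshold, the limit is the conditional with respect to Hausdorff measure, proportional to $p\,\calH^m|_\calR$.
\item[--] For $\gamma$ above a threshold, the limit is a weighted marginal, proportional to $\pr_\#(d^{2\gamma}\rho_y)$.
\end{itemize}
The two thresholds agree when $\alpha\le1$. Table~\ref{tab} lists the results, with $\alpha_+=\max(\alpha,0)$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Data & Condition on $\phi$ & Limit, up to a constant & Theorem\\ \hline\hline
$\rho_y(\calR)>0$ & $t\phi'(t)\to0$ & $\rho_y|_\calR$ & \ref{thm:positive}\\ \hline\hline
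density $p$ & $2\gamma<k(\alpha_+-1)$ & $p\,\calH^m|_\calR$ & \ref{thm:main}(i)\\ \hline
density $p$ & $2\gamma=-k$, $\alpha\le0$ & $p\,\calH^m|_\calR$ & \ref{thm:main}(i)\\ \hline
density $p$ & $2\gamma>k(\alpha_+-1)$, $\alpha\le1$ & $\pr_\#(d^{2\gamma}\rho_y)$ & \ref{thm:main}(ii)\\ \hline
density $p$ & $2\gamma>n(\alpha-1)$, $\alpha>1$ & $\pr_\#(d^{2\gamma}\rho_y)$ & \ref{thm:main}(ii)\\ \hline
\end{tabular}
\caption{Limits of the reconstructed data distribution $\mu_\eps$.}\label{tab}
\end{table}

Two points about scope should be kept in mind.
\begin{itemize}
\item In Theorem~\ref{thm:main} the map $\calG$ is only Lipschitz. The range may have boundary, cusps and self-intersections, and need not be smooth near any point. The function $\phi$ need not be strictly convex, and the result holds for every choice of minimizers.
\item We do not treat the line $2\gamma=k(\alpha-1)$ for $\alpha>0$, the window $k(\alpha-1)<2\gamma\le n(\alpha-1)$ for $\alpha>1$, or functions $\phi$ with a power singularity at zero. We prove no rate of convergence.
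\end{itemize}

Section~\ref{sec:positive} fixes notation and treats data that charge the range. Section~\ref{sec:null} states and proves the main theorem. Both sections close with examples.

\subsection{Related work}
The closest work is \cite{LOWY}, preceded by \cite{LOWY0} for linear maps. Since then, Craig, Faktor and Nachman \cite{CFN} have given sharp conditions for existence and uniqueness with a Wasserstein loss, motivated by the failure of KL losses when supports do not overlap. Basu and Kim \cite{BK} study divergence and transport projections under an additional marginal constraint. To our knowledge, the limit of \eqref{eq:smooth} on a null range has not been identified before.

Smoothing both the model and the data goes back at least to Basu and Lindsay \cite{BL}. Rigollet and Weed \cite{RW} showed that maximum-likelihood Gaussian deconvolution is an entropic optimal transport projection. This anticipates the special case $\phi=-\log$ of our theorem, where the limit is $\pr_\#\rho_y$. The Hausdorff conditional was proposed by Bungert and Wacker \cite{BW} as the canonical way to condition on a null set. Tr\'esor and Lukashchuk \cite{TL} define such conditionals as limits of maximum-entropy problems that involve the distance to the set. Brosse and Dalalyan \cite{BD} expand the Gaussian smoothing of a fixed measure on a manifold with corners. Our measures are minimizers that vary with $\eps$, and we have no regularity for them.

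Several tools are borrowed. The representation of a $\phi$-divergence as a mixture of testing errors is classical; see \cite{LV}. The Tauberian step in Lemma~\ref{lem:shell} is modeled on the passage from volume to surface area of parallel sets by Rataj and Winter \cite{RaW}. In place of their Kneser property we use the standard bound $\Delta\log(K_\eps*\lambda)\ge-n/\eps^2$. Eldan and Lee \cite{EL} used semi-log-convexity of this kind to control level sets in another setting.

\section{The characterization of solutions when the data charge the range}\label{sec:positive}
Throughout, $\phi:(0,\infty)\to\R$ is convex and not affine, $\phi(1)=0$, and $\phi'$ is the right derivative. For a nonzero finite measure $\lambda$ on $\calR$, set
\[
q=K_\eps*\rho_y,\qquad r_\lambda=K_\eps*\lambda,\qquad t_\lambda=r_\lambda/q,\qquad
F(\lambda)=\int\phi(t_\lambda)\,q\rd y .
\]
We suppress the dependence on $\eps$. The map $\calG_\#$ sends $\calP(\Theta)$ onto $\calP(\calR)$, so the measures $\mu_\eps$ in \eqref{eq:smooth} are the minimizers of $F$ on $\calP(\calR)$. They exist, since $\calP(\calR)$ is weakly compact and $F$ is lower semicontinuous by Fatou's lemma. All limits are taken along an arbitrary sequence $\eps\to0$, and $\rightharpoonup$ denotes weak convergence.

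\subsection{Reconstruction of the conditional}
\begin{theorem}\label{thm:positive}
Let $\phi$ be strictly convex.
\begin{itemize}
\item[(i)] Suppose $t\phi'(t)\to0$ as $t\downarrow0$. If $\rho_y$ has a finite second moment and $\rho_y(\calR)>0$, then $\mu_\eps\rightharpoonup\rho_y(\,\cdot\,|\calR)$.
\item[(ii)] Suppose $\liminf_{t\downarrow0}(-t\phi'(t))>0$. Then this conclusion fails for some finitely supported $\rho_y$, a two-point range, and some choice of minimizers.
\end{itemize}
\end{theorem}

Both theorems of the paper use a splitting of $\phi$ into levels. Let $\beta$ be the measure on $(0,\infty)$ with $\beta((s,t])=\phi'(t)-\phi'(s)$. For each $b>0$, the function $\phi$ is the sum of an affine function and
\[
\phi_b^-(t)=\int_{(0,b]}(a-t)_+\rd\beta(a),\qquad
\phi_b^+(t)=\int_{(b,\infty)}(t-a)_+\rd\beta(a).
\]
Let $F_b^\pm$ be the corresponding functionals. On $\calP(\calR)$ we have $F=\mathrm{const}+F_b^-+F_b^+$ and
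\begin{equation}\label{eq:levels}
F_b^+(\mu)=\int_{(b,\infty)}\big(1-H_a(\mu)\big)\rd\beta(a),\qquad
H_a(\lambda):=\int\min(r_\lambda,aq)\rd y .
\end{equation}
The functional $F_b^-$ is nonincreasing in the measure. Put
\[
A_b(t)=-t(\phi_b^-)'(t)=t\,\beta((t,b]),
\]
which vanishes for $t\ge b$. Since $q\le K_\eps(0)$,
\begin{equation}\label{eq:crude}
t_\lambda(y)\ge\lambda(\calR)\exp\big(-C(1+|y|)^2/\eps^2\big).
\end{equation}
As $\phi_b^-(t)=\int_t^\infty A_b(s)\rd s/s$, the moment assumptions in Theorems~\ref{thm:positive}(i) and~\ref{thm:main} make $F_b^-(\lambda)$ finite for all $\lambda\ne0$.

\begin{lemma}\label{lem:compare}
Assume that $F_b^-$ is finite on nonzero measures, and let $\nu\in\calP(\calR)$ have $t_\nu$ bounded. Then, with $t=t_{\mu_\eps}$,
\[
\int_{(b,\infty)}\big(H_a(\nu)-H_a(\mu_\eps)\big)\rd\beta(a)\le2\int\sup_{t/2\le s\le t}A_b(s)\;q\rd y .
\]
\end{lemma}
\begin{proof}
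We have $F(\mu_\eps)\le F(\nu)<\infty$. Compare $\mu_\eps$ with $(\mu_\eps+\nu)/2$. Monotonicity of $F_b^-$ and convexity of $F_b^+$ give
\[
F_b^-(\mu_\eps)+F_b^+(\mu_\eps)\le F_b^-(\mu_\eps/2)+\tfrac12F_b^+(\mu_\eps)+\tfrac12F_b^+(\nu).
\]
Rearrange, and use \eqref{eq:levels} and $\phi_b^-(t/2)-\phi_b^-(t)=\int_{t/2}^tA_b(s)\rd s/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
(i) Let $M=\rho_y(\calR)$ and $\nu=\rho_y(\,\cdot\,|\calR)$. Then $q\ge Mr_\nu$, so $t_\nu$ is bounded and $H_a(\nu)\ge\min(1,aM)$. Pass to a subsequence with $\mu_\eps\rightharpoonup\mu$, and let $f$ be the density with respect to $\rho_y$ of the absolutely continuous part of $\mu$. For continuous $0\le\chi\le1$ we have $\min(r,aq)\le\chi r+(1-\chi)aq$. Hence
\[
\limsup H_a(\mu_\eps)\le\inf_\chi\Big(\int\chi\rd\mu+a\int(1-\chi)\rd\rho_y\Big)=\int_\calR\min(f,a)\rd\rho_y .
\]
The difference $H_a(\nu)-H_a(\mu_\eps)$ is at least $-1$, and it is nonnegative for $a\ge1/M$. Lemma~\ref{lem:compare} and Fatou's lemma give
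\[
\int_{(b,\infty)}\Big(\min(1,aM)-\int_\calR\min(f,a)\rd\rho_y\Big)\rd\beta(a)\le2\sup_tA_b(t).
\]
The right side tends to zero as $b\downarrow0$. The integrand is continuous and nonnegative, and $\beta$ has full support, so the integrand vanishes. At $a=1/M$ this gives $f\ge1/M$ $\rho_y$-a.e.\ on $\calR$. Thus $\mu\ge\nu$, and so $\mu=\nu$.

(ii) Choose $M\in(0,1)$ such that $\phi'$ is continuous at $1/M$. Take $\calR=\{0,1\}\subset\R$ and $\rho_y=\frac M2(\delta_0+\delta_1)+(1-M)\delta_2$. Write $\lambda_\theta=(1-\theta)\delta_0+\theta\delta_1$, $K^j=K_\eps(\cdot-j)$ and $b=2/M$. Fix $\theta\in(\frac12,1)$ and let $t=t_{\lambda_\theta}$, so that $t\le b$. By convexity and $\int(K^1-K^0)=0$, for $\theta'<\theta$,
\[
F(\lambda_{\theta'})\ge F(\lambda_\theta)+(\theta-\theta')I_\eps,\qquad
I_\eps=\int\beta((t,b])\,(K^1-K^0)\rd y .
\]
On $\{y\le5/4\}$ we have $t\ge1-\theta$. For fixed $z$, $t(\eps z)\to2(1-\theta)/M$ and $t(1+\eps z)\to2\theta/M$. So the upper limit of the absolute contribution of this region to $I_\eps$ tends to zero as $\theta\downarrow\frac12$.

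On $\{y>5/4\}$ the integrand is nonnegative. On $\{y>7/4\}$ we have $t\to0$ uniformly and $K^1-K^0\ge r_{\lambda_\theta}/2$. There the integrand is at least $A_b(t)q/2\ge cq$, with $c>0$ independent of $\theta$, and the $q$-mass tends to $1-M$. Hence $\liminf I_\eps>0$ for some $\theta>\frac12$. For small $\eps$ there is then a minimizer with mass at least $\theta$ at the point $1$, whereas the conditional has mass $\frac12$ there.
\end{proof}

\subsection{Examples}
Part (i) applies to the KL, $\chi^2$, Hellinger and Jensen--Shannon divergences. It also applies to a strictly convex $\phi$ equal to $\sqrt{\log(1/t)}$ near zero, for which the unsmoothed objective is identically infinite as soon as $\rho_y(\calR)<1$. Part (ii) applies to the reverse KL divergence $\phi(t)=-\log t$ and to the Jeffreys divergence $\phi(t)=(t-1)\log t$.

\section{The characterization of solutions when the range is a null set}\label{sec:null}
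In this section we assume:
\begin{itemize}
\item[(A1)] $\calG$ is Lipschitz, $k=n-m\ge1$, and $\calH^m(\calR)>0$.
\item[(A2)] $\rho_y$ has a bounded continuous density $p$ that is positive on $\calR$.
\end{itemize}
The minimizers $\mu_\eps$ depend on $\calG$ only through $\calR$. So a model with redundant parameters is also covered, provided its range has some parametrization satisfying (A1).

\begin{definition}\label{def:exp}
The function $\phi$ has \emph{exponent $\alpha\in\R$ at infinity} if, for large $t$, it is $C^2$ and $h(t)=t^2\phi''(t)$ is positive, and $h(st)/h(t)\to s^\alpha$ as $t\to\infty$ for every $s>0$. We put $\alpha=-\infty$ if $\phi$ is affine for large $t$.

It has \emph{exponent $\gamma\in\R$ at zero} if $-t\phi'(t)\sim c_0\log^\gamma(1/t)$ as $t\downarrow0$, with $c_0>0$. We put $\gamma=-\infty$ if $t\phi'(t)=O(\log^{-N}(1/t))$ for every $N$.
\end{definition}

The $\chi^2$, KL, squared Hellinger, Jensen--Shannon and total variation divergences have $\gamma=-\infty$ and $\alpha=2,1,\frac12,0,-\infty$, respectively. Reverse KL has $\alpha=\gamma=0$. Every pair $(\alpha,\gamma)$ occurs, since $\beta$ can be prescribed separately near zero and near infinity.

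\begin{definition}
Let $\varpi=p\,\calH^m|_\calR$ and $Z=\varpi(\calR)$. The \emph{Hausdorff conditional} and, for $2\gamma>-k$, the \emph{weighted marginal} are
\[
\pi^\cc=\frac{\varpi}{Z},\qquad
\pi^\gamma=\frac{\pr_\#(d^{2\gamma}\rho_y)}{Z_\gamma},\qquad Z_\gamma=\int d^{2\gamma}p\rd y .
\]
\end{definition}
The nearest point $\pr(y)$ is unique wherever $d$ is differentiable, hence almost everywhere. The constant $Z_\gamma$ is finite by \eqref{eq:mink} and the moment assumption below.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Let $\phi$ have exponents $\alpha,\gamma\in[-\infty,\infty)$, and let $\rho_y$ have a finite moment of order $2+2\gamma_+$. For any minimizers of \eqref{eq:smooth}, the following hold as $\eps\to0$.
\begin{itemize}
\item[(i)] If $2\gamma<k(\alpha_+-1)$, or if $\alpha\le0$ and $2\gamma=-k$, then $\calG_\#\rho_x^\eps\rightharpoonup\pi^\cc$.
\item[(ii)] If $2\gamma>\max\{k(\alpha_+-1),\,n(\alpha_+-1)\}$, then $\calG_\#\rho_x^\eps\rightharpoonup\pi^\gamma$.
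\end{itemize}
\end{theorem}

For $\alpha\le0$ every value of $\gamma$ is covered. The value $\gamma=0$ then gives the Wasserstein reconstruction $\pr_\#\rho_y$ of \cite{LOWY}. At the other end, $\pi^\gamma\rightharpoonup\pi^\cc$ as $2\gamma\downarrow-k$, as one sees by writing $d^{2\gamma}=-2\gamma\int_d^\infty s^{2\gamma-1}\rd s$ and using \eqref{eq:mink}.

The threshold reflects a competition. The data near $\calR$ influence the objective at order $\eps^{k(1-\alpha_+)}$, and the data at a fixed distance influence it at order $\eps^{-2\gamma}$.

\subsection{Preliminary estimates}
Let $S^s$ be the open $s$-neighborhood of a set $S$, $|S|$ its Lebesgue measure, and $\omega_k$ the volume of the unit ball of $\R^k$. Let $\xi$ and $\xi_k$ be standard Gaussian vectors in $\R^n$ and $\R^k$. We use three known results.
\begin{itemize}
\item[(F)] If a compact set $S\subset\R^n$ is a Lipschitz image of a bounded subset of $\R^m$, then $|S^s|/(\omega_ks^k)\to\calH^m(S)$ as $s\downarrow0$ \cite[3.2.39]{Fed}.
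\item[(T)] For such $S$ and $\calH^m$-a.e.\ $x\in S$, the measures $\calH^m|_{(S-x)/\eps}$ converge vaguely to $\calH^m|_{T_x}$, for some $m$-dimensional subspace $T_x$ \cite[Theorem 2.83]{AFP}.
\item[(V)] For $h$ as in Definition~\ref{def:exp}, $h(t)=t^{\alpha+o(1)}$. For each $\delta>0$, $h(st)/h(t)\le2\max(s^{\alpha-\delta},s^{\alpha+\delta})$ when $t$ and $st$ are large. If $\alpha<1$, then $\int_t^\infty\phi''\sim h(t)/((1-\alpha)t)$ \cite[Section 1.5]{BGT}.
\end{itemize}
Every compact $S\subset\calR$ satisfies (F). Consequently
\begin{equation}\label{eq:mink}
\frac{\one_{S^s}\rd y}{\omega_ks^k}\rightharpoonup\calH^m|_S\qquad(s\downarrow0).
\end{equation}
Indeed, the total masses converge. For closed $B$ and $s<\delta$ we have $S^s\cap B\subset(S\cap\overline{B^\delta})^s$. Applying (F) and letting $\delta\downarrow0$ bounds the upper limit of the mass of $B$ by $\calH^m(S\cap B)$, and the portmanteau theorem applies.

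By (A2), $q\le\sup p$ and $q\to p$ locally uniformly. In particular,
\begin{equation}\label{eq:tube}
\int_{\{d\le s\}}q\rd y\le Cs^k\qquad\text{for all }s>0 .
\end{equation}
If $\gamma=-\infty$, we replace it from now on by a finite number below $-k/2$. Only the following upper bound will be used for it, and this bound holds in all cases:
\begin{equation}\label{eq:W}
A_b(t)\le C_bW(t),\qquad W(t):=\big(1+\log_+(1/t)\big)^\gamma .
\end{equation}

\begin{lemma}\label{lem:basic}
Fix $\eta>0$. For small $\eps$, uniformly over measures $\lambda$ on $\calR$ with $\eta\le\lambda(\calR)\le1/\eta$:
\begin{itemize}
\item[(a)] $t_\lambda\le C(1+\sup r_\lambda)$.
\item[(b)] $H_{s\eps^{-k}}(\lambda)\le C_\zeta s^\zeta$ for all $s>0$ and $\zeta\in[0,1)$.
\item[(c)] $W(t_\lambda)\le C\eps^{-2\gamma}w$ outside a set $X_\eps$ of $q$-mass at most $C(\eps\log\frac1\eps)^k$. For $\gamma>0$, we take $w=(1+|y|)^{2\gamma}$ and $X_\eps=\emptyset$. For $\gamma\le0$, we take $w=d^{2\gamma}$ and
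\[
X_\eps=\{d\le\eps\log\tfrac1\eps\}\cup\{q<e^{-d^2/8\eps^2}\}.
\]
\item[(d)] $\int W(t_\lambda)\,q\rd y\le\eps^{\min(k,-2\gamma)-o(1)}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Choose $\delta>0$ with $p\ge c>0$ on $\{d\le\delta\}$. On this set $q\ge c/2$ for small $\eps$. If $d(y)>\delta$, the set $\{d\le\delta\}\cap\overline B(y,d(y))$ contains a ball of radius $\delta/2$, centered on the segment from $\pr(y)$ to $y$. Hence $q(y)\ge c'K_\eps(y-\pr(y))\ge c'\eta\,r_\lambda(y)$.

(b) For $s\ge1$ use $H_a(\lambda)\le\lambda(\calR)$. For $s<1$, \eqref{eq:tube} gives
\[
H_{s\eps^{-k}}(\lambda)\le s\eps^{-k}\int_{\{d\le\ell\eps\}}q\rd y+\lambda(\calR)\,\PP(|\xi|>\ell)\le C\big(s\ell^k+e^{-\ell^2/4}\big).
\]
Take $\ell^2=4\log(e/s)$.

(c) For $\gamma>0$ use \eqref{eq:crude}. Let $\gamma\le0$ and $s_\eps=\eps\log\frac1\eps$. Outside $X_\eps$,
\[
t_\lambda\le C\eps^{-n}e^{-3d^2/8\eps^2}\le e^{-d^2/4\eps^2},
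\]
which gives the bound on $W$. The mass bound follows from \eqref{eq:tube} and $\int_{\{d>s_\eps\}}e^{-d^2/8\eps^2}\rd y\le Ce^{-\log^2(1/\eps)/16}$.

(d) Integrate (c). For $\gamma\le0$ use $W\le1$ on $X_\eps$, and note that \eqref{eq:tube} gives $\int_{\{d>s_\eps\}}d^{2\gamma}q\rd y\le C(1+s_\eps^{2\gamma+k})\log\frac1\eps$.
\end{proof}

\subsection{Reconstruction of the conditional when $\alpha>0$}
In this case the levels $a$ of order $\eps^{-k}$ decide the outcome. Let $g$ be the standard Gaussian density on $\R^k$. For $u,v\ge0$ define
\begin{equation}\label{eq:Phi}
\Phi(u,v)=\int_{\R^k}\min(ug,v)\rd z=\inf_{\ell>0}\big\{u\,\PP(|\xi_k|\ge\ell)+v\,\omega_k\ell^k\big\}.
\end{equation}
The two expressions agree because the superlevel sets of $g$ are balls.

\begin{lemma}\label{lem:test}
Let $S\subset\calR$ be compact, and let $\lambda_\eps$ be measures on $S$ with $\limsup\lambda_\eps(S)\le u$. Then $\limsup H_{s\eps^{-k}}(\lambda_\eps)\le\Phi(u,s\varpi(S))$ for every $s>0$.
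\end{lemma}
We first use the lemma and then prove it.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for $\alpha>0$]
Suppose that $\mu_\eps\rightharpoonup\mu\ne\pi^\cc$ along a subsequence. Choose a hyperplane that is null for $\mu+\pi^\cc$ and to whose sides the two measures give different masses. It cuts $\calR$ into compact sets $S_1,S_2$. With $u_i=\mu(S_i)$ and $v_i=\varpi(S_i)$, we may assume $u_1<v_1/Z$ and $u_2>v_2/Z$. Since $H_a$ is monotone and subadditive, Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:upper}
\limsup H_{s\eps^{-k}}(\mu_\eps)\le\Xi(s):=\Phi(u_1,sv_1)+\Phi(u_2,sv_2)\le\Phi(1,sZ).
\end{equation}
The last inequality is strict when $sZ<g(0)$. Indeed, where $g(z)$ is close to $sZ$, the two integrands add up to $u_1g+sv_2<\min(g,sZ)$.

Next we build competitors. The sets
\[
E_j=\{x\in\calR:\ \calH^m(\calR\cap B(x,s))\le js^m\text{ for all }s>0\}
\]
are compact, and by (T) they increase to $\calH^m$-almost all of $\calR$. For large $j$ let $\nu=\varpi|_{E_j}/\varpi(E_j)$. Then $\nu(B(y,s))\le Cs^m$ for all $y$ and $s$. So $r_\nu\le C\eps^{-k}$, and $t_\nu\le C_1\eps^{-k}$ by Lemma~\ref{lem:basic}(a). By (T), with the growth bound controlling the Gaussian tails, for $\nu$-a.e.\ $x$ and all $z$,
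\[
\eps^kr_\nu(x+\eps z)\to p(x)\,g(z^\perp)/\varpi(E_j).
\]
Here $z^\perp$ is the component of $z$ normal to $T_x$. Let $X\sim\nu$ be independent of $\xi$. Since $H_a(\nu)=\mathbb E\min\{1,a/t_\nu(X+\eps\xi)\}$, bounded convergence gives
\begin{equation}\label{eq:lower}
H_{s\eps^{-k}}(\nu)\to\Phi(1,s\varpi(E_j)).
\end{equation}

Apply Lemma~\ref{lem:compare} with a large fixed $b$, substitute $a=s\eps^{-k}$, and divide by $\eps^{-k}\phi''(\eps^{-k})=\eps^{k(1-\alpha)+o(1)}$. We have $k(1-\alpha)<\min(k,-2\gamma)$, so \eqref{eq:W} and Lemma~\ref{lem:basic}(d) yield
\[
\int_{b\eps^k}^\infty\big(H_{s\eps^{-k}}(\nu)-H_{s\eps^{-k}}(\mu_\eps)\big)\frac{\phi''(s\eps^{-k})}{\phi''(\eps^{-k})}\rd s\le o(1).
\]
For $s\ge C_1$ the integrand is nonnegative, because $H_{s\eps^{-k}}(\nu)=1$. For $s\le C_1$ it is at least $-Cs^{\zeta+\alpha/2-2}$, by Lemma~\ref{lem:basic}(b) and (V). This is integrable if $\zeta$ is close to $1$. Fatou's lemma, \eqref{eq:upper} and \eqref{eq:lower} give
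\[
\int_0^\infty\big(\Phi(1,s\varpi(E_j))-\Xi(s)\big)s^{\alpha-2}\rd s\le0 ,
\]
with an integrable negative part. Let $j\to\infty$. By monotone convergence we may replace $\varpi(E_j)$ by $Z$, which contradicts the strict inequality in \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Fix $\ell,\kappa>0$. Put $P_\ell=\PP(|\xi_k|\ge\ell)$ and
\[
e_\eps(x)=\PP(x+\eps\xi\notin S^{\ell\eps}),\qquad B_\eps=\{x\in S:e_\eps(x)>P_\ell+3\kappa\}.
\]
We claim that $|B_\eps^{L\eps}|=o(\eps^k)$ for every $L$.

At a point $x$ where (T) holds, $\limsup\dist(x+\eps z,S)/\eps\le|z^\perp|$ for all $z$, so $\limsup e_\eps(x)\le P_\ell$. Given $\tau>0$, Egorov's theorem provides a compact $E\subset S$ such that $\calH^m(S\setminus E)<\tau$ and $e_\eps\le P_\ell+\kappa$ on $E$ for small $\eps$. The function $e_\eps$ is $\eps^{-1}$-Lipschitz, so $\dist(B_\eps,E)\ge2\kappa\eps$. Hence, by (F),
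\[
|B_\eps^{\kappa\eps}|\le|S^{\kappa\eps}|-|E^{\kappa\eps}|\le\omega_k(\kappa\eps)^k(\tau+o(1)).
\]
As $\tau$ is arbitrary, $|B_\eps^{\kappa\eps}|=o(\eps^k)$. A maximal $2\kappa\eps$-separated subset of $B_\eps$ therefore has $o(\eps^{k-n})$ points, which proves the claim.

Choose $L$ with $\PP(|\xi|\ge L)\le\kappa$, and let $O_\eps=S^{\ell\eps}\cup B_\eps^{L\eps}$. Then $\PP(x+\eps\xi\notin O_\eps)\le P_\ell+3\kappa$ for every $x\in S$. By \eqref{eq:mink} and the claim,
\[
H_{s\eps^{-k}}(\lambda_\eps)\le\int_{\R^n\setminus O_\eps}r_{\lambda_\eps}\rd y+s\eps^{-k}\int_{O_\eps}q\rd y
\le u(P_\ell+3\kappa)+s\varpi(S)\,\omega_k\ell^k+o(1).
\]
Let $\kappa\downarrow0$ and use \eqref{eq:Phi}.
\end{proof}

\subsection{Reconstruction of the conditional when $\alpha\le0$}
Now the relevant data lie at distances much larger than $\eps$ from $\calR$, where (T) gives no control of $r_\lambda$. Instead of an explicit competitor, we use a reweighting of the minimizer itself.

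\begin{definition}
Measures $\lambda_\eps$ on $\calR$ are \emph{spread} if, for some $\eta>0$, we have $\eta\le\lambda_\eps(\calR)\le1/\eta$ and $\lambda_\eps(\overline B(x,\eps))\ge\eta\eps^m$ for all $x\in\calR$ and all small $\eps$.
\end{definition}
By (F), a maximal $\eps$-separated subset of $\calR$ has $O(\eps^{-m})$ points. So the uniform probability measures $\sigma_\eps$ on such subsets are spread. Every spread family satisfies
\begin{equation}\label{eq:spread}
r_{\lambda_\eps}(y)\ge c\,\eps^{-k}\exp\big(-(d(y)+\eps)^2/2\eps^2\big).
\end{equation}

The first lemma below reduces convergence of minimizers to the computation of a first variation. The second computes this variation at a single level.

\begin{lemma}\label{lem:select}
Let $\phi_0$ be convex and nonincreasing, and suppose that its functional $F_0$ is finite on nonzero finite measures. Define a measure $\Lambda^\lambda$ on $\calR$ by
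\[
\Lambda^\lambda(\psi)=\iint\psi(x)\,|\phi_0'(t_\lambda(y))|\,K_\eps(y-x)\rd y\rd\lambda(x).
\]
Suppose there are $N_\eps>0$ and $\pi\in\calP(\calR)$ such that $\Lambda^{\lambda_\eps}/N_\eps\rightharpoonup\pi$ for every spread family. If $\mu_\eps\in\calP(\calR)$ and $F_0(\mu_\eps)\le\inf_{\calP(\calR)}F_0+o(N_\eps)$, then $\mu_\eps\rightharpoonup\pi$.
\end{lemma}

\begin{lemma}\label{lem:shell}
Let $\lambda=\lambda_\eps$ be spread. Let $a=\eps^{-k}e^{-u}$, where $u=u_\eps\to\infty$ and $\eps^2u\to0$. Put $J(u)=k\omega_k(2u)^{k/2-1}e^{-u}$. Then, for every $\psi\in C(\calR)$,
\[
\Lambda_a^\lambda(\psi):=\iint\psi(x)\,\one_{\{t_\lambda(y)<a\}}K_\eps(y-x)\rd y\rd\lambda(x)=J(u)\Big(\int\psi\rd\varpi+o(1)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for $\alpha\le0$]
Here $2\gamma\le-k$ and $\phi'(\infty)<\infty$. Let $\phi_0(t)=\phi(t)-\phi'(\infty)(t-1)$. Then $F_0=F$ on $\calP(\calR)$ and $|\phi_0'(t)|=\beta((t,\infty))$, so
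\[
\Lambda^\lambda=\int\Lambda_a^\lambda\rd\beta(a).
\]
Write $u(a)=\log(\eps^{-k}/a)$. For fixed $U\ge1$ and $\delta>0$, set
\[
I_\eps=\{a:U\le u(a)\le\delta/\eps^2\},\qquad
N_\eps=Z\int_{I_\eps}J(u(a))\rd\beta(a)=c\,\eps^k\int_{I_\eps}a\,u(a)^{k/2-1}\rd\beta(a).
\]
The levels above $I_\eps$ contribute at most $\lambda(\calR)T_\eps^+$ to the mass of $\Lambda^\lambda$, where $T_\eps^+=\beta((\eps^{-k}e^{-U},\infty))$. With $a_1=\eps^{-k}e^{-\delta/\eps^2}$, the levels below $I_\eps$ contribute
\[
\int t_\lambda\,\beta((t_\lambda,a_1))\,q\rd y\le T_\eps^-:=\sup_{t<a_1}A_1(t)\le C_\delta\,\eps^{-2\gamma}.
\]
We show that $T_\eps^\pm=o(N_\eps)$. Some compact interval has positive $\beta$-mass, so
\begin{equation}\label{eq:N}
N_\eps\ge c\,\eps^k\log^{k/2-1}(1/\eps).
\end{equation}

If $\alpha=-\infty$, then $T_\eps^+=0$ for small $\eps$. Otherwise $T_\eps^+\le C_U\eps^kh(\eps^{-k})$ by (V), and \eqref{eq:N} settles the case $\alpha<0$. If $\alpha=0$, then for any $U'>U$, Fatou's lemma gives
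\[
\liminf\frac{N_\eps}{\eps^kh(\eps^{-k})}\ge c\liminf\int_U^{U'}u^{k/2-1}\frac{h(\eps^{-k}e^{-u})}{h(\eps^{-k})}\rd u\ge c\int_U^{U'}u^{k/2-1}\rd u .
\]
The right side is unbounded in $U'$, so again $T_\eps^+=o(N_\eps)$.

If $2\gamma<-k$, then $T_\eps^-=o(N_\eps)$ by \eqref{eq:N}. If $2\gamma=-k$, then $\beta((e^{-j-1},e^{-j}])\sim c_0(e-1)e^jj^{-k/2}$ as $j\to\infty$. For integers $j$ between $\log(1/\eps)$ and $1/\eps$, these intervals lie in $I_\eps$, and $u(a)$ is comparable to $j$ on them. Summing over such $j$ gives $N_\eps/\eps^k\ge c\sum1/j\to\infty$, as required.

The quantities $T_\eps^\pm$ and $N_\eps$ do not depend on $\lambda$. We can therefore let $U\to\infty$ and $\delta\to0$ so slowly with $\eps$ that $T_\eps^\pm=o(N_\eps)$ still holds. Lemma~\ref{lem:shell} applies to every choice of levels $a_\eps\in I_\eps$, so its error is uniform on $I_\eps$. Integrating against $\beta$ gives $\Lambda^{\lambda_\eps}/N_\eps\rightharpoonup\pi^\cc$ for every spread family. Lemma~\ref{lem:select} finishes the proof.
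\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Suppose $\mu_\eps\rightharpoonup\mu\ne\pi$ along a subsequence. Choose $\psi\in C(\calR)$ with $\int\psi\rd\mu<0<\int\psi\rd\pi$. After multiplying $\psi$ by a small positive constant, $\int e^\psi\rd\mu<1$. For a small fixed $\eta>0$, consider
\[
\lambda^s=e^{s\psi}(\mu_\eps+\eta\sigma_\eps),\qquad0\le s\le1 .
\]
Then $\lambda^0\ge\mu_\eps$, and $\lambda^1(\calR)\le1$ for small $\eps$. Since $F_0$ is nonincreasing in the measure,
\[
F_0(\lambda^1)\ge\inf_{\calP(\calR)}F_0\ge F_0(\mu_\eps)-o(N_\eps)\ge F_0(\lambda^0)-o(N_\eps).
\]
The measures $\lambda^s$ are spread with a constant independent of $s$, so the hypothesis holds uniformly in $s$. For each $y$, the function $s\mapsto t_{\lambda^s}(y)$ is smooth, and $\phi_0$ is locally Lipschitz with countably many corners, so the chain rule holds for a.e.\ $s$. The bound $\Lambda^{\lambda^s}(1)=O(N_\eps)$ justifies Fubini's theorem, and
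\[
F_0(\lambda^1)-F_0(\lambda^0)=-\int_0^1\Lambda^{\lambda^s}(\psi)\rd s=-N_\eps\Big(\int\psi\rd\pi+o(1)\Big).
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
Write $r=r_\lambda$ and $\kappa=u^{-1/4}$. For $v\in[u/2,2u]$, put $b_v=\eps^{-k}e^{-v}$ and $\ell_v=\eps\sqrt{2v}$, so that $\ell_v\to0$. All estimates below are uniform in $v$. By \eqref{eq:spread} and the Gaussian tail bound,
\begin{gather}
r\ge b_v\quad\text{on }\{d\le(1-\kappa)\ell_v\},\label{eq:inside}\\
\iint_{\{|y-x|>(1+\kappa)\ell_v\}}\Big(1+\frac{|y-x|^2}{\eps^2}\Big)K_\eps(y-x)\rd y\rd\lambda(x)=o(e^{-v}/v).\label{eq:outside}
\end{gather}
The level sets of $r$ are Lebesgue null, since $r$ is real analytic and not constant.

\emph{Step 1: volumes.} Fix $0\le\chi\in C_c^\infty(\R^n)$. Let $I=\int_\calR\chi\rd\calH^m$ and $L=\omega_k\ell_u^k$, and note that $\eps^k=o(L)$. Define
\[
V(v)=\int\chi\min(r/b_v,1)\rd y,\qquad V_0(v)=\int_{\{r\ge b_v\}}\chi\rd y .
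\]
Then $V'(v)=b_v^{-1}\int_{\{r<b_v\}}\chi r\rd y$. By \eqref{eq:inside} and \eqref{eq:outside}, both $V$ and $V_0$ lie between the integrals of $\chi$ over $\{d\le(1\pm\kappa)\ell_v\}$, up to $o(\eps^k)$. Hence \eqref{eq:mink} gives, for $\tau\in[\frac12,2]$,
\begin{equation}\label{eq:V}
V(\tau u)=L\big(I\tau^{k/2}+o(1)\big),\qquad V_0(\tau u)=L\big(I\tau^{k/2}+o(1)\big).
\end{equation}
In the same way, $\int\min(r/b_v,1)\rd y=O(L)$. The next two steps show that the first formula in \eqref{eq:V} may be differentiated.

\emph{Step 2: two expressions for a flux.} Let
\[
\Pi(v)=\eps^2b_v^{-1}\int_{\{r<b_v\}}\chi\,\Delta r\rd y .
\]
We have $\eps^2\Delta K_\eps(z)=(|z|^2/\eps^2-n)K_\eps(z)$. If $r(y)<b_v$, then $|y-x|>(1-\kappa)\ell_v$ for all $x\in\calR$, by \eqref{eq:inside}. Together with \eqref{eq:outside}, this gives
\begin{equation}\label{eq:flux1}
\Pi(v)=2v\,(1+o(1))\,V'(v)+o(L).
\end{equation}

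Let $\Psi(s)=s$ for $s\le1$ and $\Psi(s)=1+\log s$ for $s\ge1$. The function $\Psi(r/b_v)$ has the locally Lipschitz gradient $\nabla r/\max(r,b_v)$. Its Laplacian is $\Delta r/b_v$ on $\{r<b_v\}$ and $\Delta\log r$ on $\{r>b_v\}$. Integrating by parts,
\[
\eps^2\int\Psi(r/b_v)\Delta\chi\rd y=\Pi(v)+\Gamma(v)-nV_0(v),\qquad
\Gamma(v):=\int_{\{r\ge b_v\}}\chi\,(\eps^2\Delta\log r+n)\rd y .
\]
Since $r/b_v\le C\eps^{-m}e^v$, we have $\Psi(r/b_v)\le C(v+\log\frac1\eps)\min(r/b_v,1)$. As $\eps^2u\to0$, the left side is $o(L)$. Thus
\begin{equation}\label{eq:flux2}
\Pi(\tau u)/L=nI\tau^{k/2}-\Gamma(\tau u)/L+o(1).
\end{equation}
The quantity $\eps^2\Delta\log r(y)+n$ is $\eps^{-2}$ times the total variance of the probability measure $K_\eps(y-x)\rd\lambda(x)/r(y)$. It is nonnegative, so $\Gamma$ is nondecreasing.

\emph{Step 3: differentiation.} For $\frac12\le\tau_1<\tau_2\le2$, \eqref{eq:flux1} and \eqref{eq:V} give
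\[
\int_{\tau_1}^{\tau_2}\frac{\Pi(\tau u)}{L}\frac{\mathrm d\tau}{2\tau}\to I\big(\tau_2^{k/2}-\tau_1^{k/2}\big)=\int_{\tau_1}^{\tau_2}kI\tau^{k/2}\frac{\mathrm d\tau}{2\tau}.
\]
By \eqref{eq:flux2}, the corresponding integrals of $\Gamma(\tau u)/L$ converge to those of $(n-k)I\tau^{k/2}$. By monotonicity, $\Gamma(u)/L$ lies between the averages over $[1-\delta,1]$ and $[1,1+\delta]$. Letting $\eps\to0$ and then $\delta\to0$ gives $\Gamma(u)/L\to(n-k)I$. Hence $\Pi(u)/L\to kI$, and \eqref{eq:flux1} yields
\[
\int_{\{r<b_u\}}\chi r\rd y=b_uV'(u)=\frac{b_uL}{2u}\big(kI+o(1)\big)=J(u)\big(I+o(1)\big).
\]

\emph{Step 4: the variable threshold.} Recall that $a=b_u$. For a constant $c>0$, apply Step 3 with $u-\log c$ in place of $u$. This gives
\[
J(u)^{-1}\int_{\{r<ca\}}\chi r\rd y\to cI.
\]
Near $\calR$, $q$ converges uniformly to the positive continuous function $p$. Use a fine partition of unity there, and bound $q$ above and below by constants on each piece. The mass of $r$ outside $\{d\le2\ell_u\}$ is $o(J(u))$ by \eqref{eq:outside}. We obtain
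\[
J(u)^{-1}\,\one_{\{r<aq\}}\,r\rd y\rightharpoonup\varpi .
\]
Finally, extend $\psi$ to a function in $C_c(\R^n)$. By \eqref{eq:outside} and uniform continuity, replacing $\psi(x)$ by $\psi(y)$ in $\Lambda_a^\lambda(\psi)$ changes it by $o(J(u))$.
\end{proof}

\subsection{Reconstruction of the weighted marginal}
Above the threshold, the data at a fixed distance from $\calR$ dominate the first variation.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The hypothesis implies $2\gamma>-k$. We apply Lemma~\ref{lem:select} with
\[
\phi_0=\phi_1^-,\qquad N_\eps=c_0(2\eps^2)^{-\gamma}Z_\gamma .
\]

First we check that the oscillation of $F_1^+$ over $\calP(\calR)$ is $o(N_\eps)$. If $\alpha<1$, choose $\zeta\in[0,1-\alpha_+)$ with $k\zeta>-2\gamma$. Then $\int_{(1,\infty)}a^\zeta\rd\beta<\infty$. By \eqref{eq:levels} and Lemma~\ref{lem:basic}(b), the oscillation is $O(\eps^{k\zeta})=o(N_\eps)$. If $\alpha\ge1$, Lemma~\ref{lem:basic}(a) gives $t_\mu\le C\eps^{-n}$ for all $\mu\in\calP(\calR)$, so
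\[
0\le F_1^+(\mu)\le\beta((1,C\eps^{-n}])\le\eps^{-n(\alpha-1)-o(1)}=o(N_\eps).
\]
In both cases, $\mu_\eps$ minimizes $F_1^-$ up to $o(N_\eps)$.

Now let $\lambda=\lambda_\eps$ be spread and $\psi\in C(\calR)$. Since $|\phi_0'(t)|=A_1(t)/t$,
\[
\Lambda^\lambda(\psi)=\int A_1(t_\lambda)\,\bar\psi\,q\rd y,\qquad\bar\psi=\frac{K_\eps*(\psi\lambda)}{K_\eps*\lambda}.
\]
Fix $y\notin\calR$ with a unique nearest point and with $p(y)>0$. Then $y\notin X_\eps$ for small $\eps$. From \eqref{eq:spread} and $r_\lambda\le C\eps^{-n}e^{-d^2/2\eps^2}$, we get $2\eps^2\log(1/t_\lambda(y))\to d(y)^2$. Therefore
\[
A_1(t_\lambda(y))/N_\eps\to d(y)^{2\gamma}/Z_\gamma .
\]
Outside any neighborhood of $\pr(y)$, the points $x\in\calR$ satisfy $|x-y|^2\ge d(y)^2+c$ for some $c>0$. By \eqref{eq:spread} their weight in $\bar\psi(y)$ tends to zero, so $\bar\psi(y)\to\psi(\pr(y))$.

It remains to pass to the limit in the integral. The set $X_\eps$ is empty if $\gamma>0$. If $\gamma\le0$, then $A_1$ is bounded, and $X_\eps$ contributes $O((\eps\log\frac1\eps)^k)=o(N_\eps)$. Outside $X_\eps$, the integrand divided by $N_\eps$ is at most $Cwq$ in absolute value, by Lemma~\ref{lem:basic}(c). This bound tends to zero where $p=0$.

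We have $wq\to wp$ almost everywhere, and also $\int wq\to\int wp<\infty$. For $\gamma>0$ the latter follows from the moment assumption. For $\gamma\le0$ it follows because $q$ is uniformly bounded, $w$ is integrable on $\{d\le1\}$ and bounded elsewhere, and $q\to p$ in $L^1$. The generalized dominated convergence theorem gives
\[
\frac{\Lambda^\lambda(\psi)}{N_\eps}\to\frac1{Z_\gamma}\int\psi(\pr(y))\,d(y)^{2\gamma}p(y)\rd y=\int\psi\rd\pi^\gamma ,
\]
and Lemma~\ref{lem:select} applies.
\end{proof}

\subsection{Examples}
\subsubsection{Linear and injective pushforward maps}
If $\calG$ is injective, it is a homeomorphism onto $\calR$, so $\rho_x^\eps$ itself converges. In case (i), the area formula shows that the limit has density proportional to
\[
p(\calG(x))\,\sqrt{\det\big(D\calG(x)^\top D\calG(x)\big)}\;\one_\Theta(x).
\]
For a matrix $\calG=\mathsf A$ of full column rank this is $p(\mathsf Ax)\one_\Theta(x)$, up to a constant. In case (ii), the limit is obtained by weighting each datum by its least-squares residual to the power $2\gamma$ and sending it to its least-squares solution in $\Theta$.

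\subsubsection{A nonlinear example}
Let $\calG(\theta)=(\cos\theta,\sin\theta)$ on $[0,2\pi]$, so that $k=1$. Let $\rho_y$ be a centered Gaussian with covariance $\Sigma$, and put $Q(\theta)=\calG(\theta)^\top\Sigma^{-1}\calG(\theta)$. Without smoothing, all $\rho_x$ have the same $\phi$-divergence. Theorem~\ref{thm:main} gives the following limiting angular densities, up to normalization.
\begin{itemize}
\item[--] KL, $\chi^2$, Hellinger, Jensen--Shannon and total variation: $e^{-Q(\theta)/2}$.
\item[--] Any $\phi$ with $\alpha\le0$ and $\gamma>-\frac12$: $\int_0^\infty|s-1|^{2\gamma}e^{-s^2Q(\theta)/2}\,s\rd s$.
\item[--] In particular, reverse KL: $1/Q(\theta)$, which is also the Wasserstein reconstruction.
\end{itemize}
Unless $\Sigma$ is a multiple of the identity, exchanging the two arguments of the KL divergence changes the limit.

\end{document}
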